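# Federated Learning without Negative Network Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a new participant can make the global model worse. We ask whether a platform that sees only the uploaded models, and knows nothing about their quality, can combine them so that this never happens. For isotropic upload noise, the answer depends on the feature dimension $d$. For $d\ge3$, we give a sampling rule under which every newcomer, however noisy, strictly lowers the probability of exceeding every error level, in every coalition. Its error is within a constant factor of every weighted average that has no dominant client. For $d\ge4$ and large coalitions, a variant keeps the expected error strictly decreasing and comes within a factor of about $2d/(d-2)$ of a platform that knows all noise levels. For $d\le2$, every rule without negative network effects is dominated by a fixed model that ignores the clients.

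## 1 Introduction

FL builds one model from the local models of many clients, so its value to each client depends on who else takes part. Li, Luo, Luo and Huang [1] showed that this **network effect** can have either sign. A client with little data can raise the error, and clients of its kind become useful only after enough of them have joined. Their model trading and sharing (MTS) framework accepts this behavior and uses prices and rewards to carry clients through the harmful phase.

Their error formula is that of an equal-weight average. If $K$ participants have noise variance $1$ per coordinate and a newcomer has variance $a$, the error moves from $d/K$ to $d(K+a)/(K+1)^2$. Inverse-variance weights would remove the harm. However, data sizes are private, and even a client does not know how far its task lies from the common one. Inferring quality from the uploads causes mistakes, and a very noisy newcomer brings almost no information to pay for them. This leads to the following question.

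> **Key Question.** Can a platform that knows nothing about client quality learn an accurate model while guaranteeing that every participant has a positive network effect?

We answer it with the **T**empered **I**nverse-**D**istance **S**ampling (TIDS) rule, which draws the global model from a density that each upload attracts weakly. In dimension at least three, a newcomer's pull toward the truth outweighs the noise it adds. The difficulty is that this comparison must hold exactly, for any number of clients and any spread of noise levels.

Our contributions are as follows.

- *Positive Network Effects:* For $d\ge3$, every additional participant, and every improvement of a local model, strictly reduces the error of TIDS in the stochastic order (Theorem 1).
- *The Price in Accuracy:* TIDS loses only a constant factor against weighted averages with no dominant client (Theorem 2). For $d\ge4$, a variant loses asymptotically at most $(2+\eta)d/(d-2)$, for any chosen $\eta>0$ (Theorem 3).
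- *A Sharp Dimension Threshold:* For $d\le2$, a rule with non-negative network effects cannot learn at all (Theorem 4).

Section 2 discusses related works, Section 3 formulates the problem, Section 4 presents the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Works

**Network effects in FL.** Hu *et al.* [3] studied participation as a network effects game. Li *et al.* [1, 2] characterized the sign of the effect and designed mechanisms around it, using the linear model of Liang *et al.* [4]. These works hold the aggregation rule fixed, whereas we design it.

**Combining estimates of unknown quality.** The closest classical results give conditions under which estimated inverse-variance weights beat each source, or a subset of the sources [5, 6, 7]. They need an independent variance estimate from every source. Without such estimates, George [8] improved on fixed combinations of two normal vectors for $d\ge3$. With one observation from each of many sources, Chierichetti *et al.* [9] approached the known-variance rate when $d=\Omega(\log K)$. Compton and Valiant [10] did so for $d=2$, up to logarithmic factors, and [11, 12] treat $d=1$. However, error bounds of this kind do not compare a coalition with its enlargement. Indeed, Theorem 4 rules out monotonicity in a dimension where nearly optimal accuracy is attainable.

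**Monotone learning.** Bousquet *et al.* [13] made any classification algorithm monotone in the sample size, and the idea that added randomness can buy monotonicity appears there. Sellke and Yin [14] proved monotonicity for several maximum likelihood estimators. Both concern expected loss under identically distributed samples. In contrast, our newcomer may be arbitrarily worse than the incumbents, and Theorem 1 orders the whole error distribution. We know of no earlier rule with this guarantee.

We also borrow several tools. The sum of log-distances is the profile likelihood of Neyman and Scott [15]. Tempering is standard for Gibbs posteriors [16], and isolating one client follows the cavity method [17]. Hiding good sources among poor ones follows [9, 12]. The role of dimension three parallels Stein's phenomenon and its link to recurrence [18, 19].

## 3 System Model and Problem Formulation

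### 3.1 Heterogeneous Clients

The common model is $w\in\mathbb R^d$, with $|w|\le B$. The bound $B$ can be arbitrarily large and does not enter our accuracy guarantees. Participant $k$ uploads
$$X_k=w+R_k\omega_k,$$
where $R_k>0$ is its local error and $\omega_k$ is uniform on the unit sphere. All these variables are independent. The laws of the $R_k$ are arbitrary and unknown.

A *Gaussian client* with noise level $a_k>0$ has $X_k\sim N(w,a_kI)$. The setting of [1] corresponds to $a_k=\gamma^2/D_k+\sigma^2/d$, with data size $D_k$, data variance $\gamma^2$ and client variance $\sigma^2$. Our model also covers exact least squares with standard Gaussian features, whose error is rotation invariant.

### 3.2 Aggregation and Network Effects

**Definition 1 (Blind Rule).** A blind rule is a possibly randomized map from the unordered collection of uploads to $\mathbb R^d$. It may depend on $d$ and $B$ only.

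For a coalition $\mathcal K$ of $K$ participants, let $T_{\mathcal K}$ be the output, and define
$$\epsilon(\mathcal K)=\mathbb E|T_{\mathcal K}-w|^2. \tag{1}$$

**Definition 2 (Network Effect [1]).** The network effect of a client $n\notin\mathcal K$ is $\epsilon(\mathcal K)-\epsilon(\mathcal K\cup\{n\})$.

For equal weights, (1) equals $\frac{d\gamma^2}{K^2}\sum_k D_k^{-1}+\sigma^2/K$, which is the formula of [1] when $\sigma=0$. In general, a model customer's error on its own task is (1) plus the constant $\sigma^2$. The formula of [1] scores the model on a participant's task, which subtracts a further $2\sigma^2/K$. We do not address that in-sample advantage. Our subject is the harm caused by unequal upload quality.

> **Problem 1.** Find an accurate blind rule whose network effects are positive for every $w$, every coalition and every newcomer.

## 4 Aggregation Design with Network Effects

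### 4.1 Positive Network Effects

**Rule 1 (TIDS).** For $d\ge3$, split the coordinates into blocks of size $3$, $4$ or $5$. Independently on each block, draw the global model from
$$\pi_{\mathcal K}(u)\ \propto\ (B+|u|)^{-8}\prod_{k\in\mathcal K}|u-X_k|^{-s}, \tag{2}$$
where $X_k$ denotes that block of the upload and $s>0$ is a small constant.

The uploads are almost surely distinct, so (2) is integrable. The blocks serve to make all constants independent of $d$.

**Theorem 1.** *There is an absolute constant $s>0$ such that TIDS has the following properties, for all $d\ge3$, $|w|\le B$, $t>0$, all coalitions $\mathcal K$ (including the empty one) and all $n\notin\mathcal K$.*

1. *$\Pr(|T_{\mathcal K\cup\{n\}}-w|>t)<\Pr(|T_{\mathcal K}-w|>t)$.*
2. *The left side strictly decreases when $R_n$ is replaced by a stochastically smaller variable with a different law.*

*In particular, all network effects are positive.*

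We prove Theorem 1 in Appendix B. It needs no minimum coalition size and no threshold on the newcomer's data. Part 2 shows that a Gaussian client always improves the global model by training on more data.

### 4.2 The Price in Accuracy

A rule that ignores its input also does no harm, so the guarantee matters only together with accuracy.

**Theorem 2.** *There are absolute constants $m$ and $C$ such that TIDS satisfies*
$$\epsilon(\mathcal K)\le C\sum_{k\in\mathcal K}\lambda_k^2\,\mathbb ER_k^2$$
*for all weights $\lambda_k\in[0,1/m]$ that sum to one.*

The sum is the error of the weighted average $\sum_k\lambda_kX_k$. The comparison therefore includes equal weighting of the best subcoalition of size at least $m$. For Gaussian clients, it also includes inverse-variance weighting whenever each participating type has at least $m$ members.

Most of the constant $C$ comes from the randomness of the draw. We can remove much of it if we ask only that the expected error decrease.

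**Rule 2 (Contracted TIDS).** Let $d\ge4$ and $\eta\in(0,1)$. For $K\ge m$, draw $\hat u$ from the density proportional to $\prod_k|u-X_k|^{-s}$ on $\mathbb R^d$, and let $\bar u$ be the mean of this density. Output
$$T_{\mathcal K}=\bar u+\sqrt{\kappa s}\,(\hat u-\bar u),\qquad \kappa=\frac{1+\eta/2}{d-2}.$$

**Theorem 3.** *There are $s$ and $m$, depending only on $d$ and $\eta$, for which Rule 2 has the following properties for all $w\in\mathbb R^d$.*

1. *Every newcomer has a positive network effect on every coalition with $K\ge m$ and finite $\mathbb ER_k^2$.*
2. *Along any sequence of Gaussian coalitions with $\max_k a_k^{-1}/\sum_k a_k^{-1}\to0$,*
$$\limsup\ \frac{\epsilon(\mathcal K)}{d/\sum_k a_k^{-1}}\le(2+\eta)\frac d{d-2}.$$

We prove Theorems 2 and 3 in Appendices B and C. The denominator is the error of inverse-variance weighting with known noise levels. Hence, in a large federation with many features, ruling out harm costs at most about a factor of two. Equal weighting has no bounded factor of this kind.

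### 4.3 The Dimension Threshold

We write $\epsilon_w$ to display the dependence of (1) on $w$.

**Theorem 4.** *Let $d\le2$ and $K_0\ge0$. Suppose a blind rule has non-negative network effects for all $|w|\le B$, all Gaussian coalitions with $K\ge K_0$, and all Gaussian newcomers. Then there is a fixed $w_0\in\mathbb R^d$ such that*
$$\epsilon_w(\mathcal K)\ge|w_0-w|^2$$
*for all these $w$ and $\mathcal K$.*

We prove Theorem 4 in Appendix D. It says that the rule is never better than outputting $w_0$, however good the clients are. The proof builds a crowd that hides any given coalition while revealing almost nothing about $w$. It uses unbounded ratios between noise levels. It also applies in any dimension if the noise may be confined to a plane, so isotropy cannot simply be dropped from Theorem 1.

### 4.4 Implications for the MTS Framework

In the MTS framework, each client that obtains the model receives a utility that is non-increasing in the error. With error (1), Theorem 1 immediately gives the following.

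**Corollary 1.** *Use TIDS with fixed prices and rewards. A client that starts participating, or a Gaussian client that trains on more data, never lowers another client's payoff. If participation is costless, full participation maximizes social welfare.*

This holds for every profile of types, and hence under any beliefs. The platform no longer needs to screen or penalize clients to protect the model.

## 5 Conclusion

Under isotropic noise, a blind platform can both learn and rule out negative network effects exactly when $d\ge3$. The results are theoretical. We have not optimized the constants, and the proofs need a small $s$ and a large $m$. Future work could reduce the factor two in Theorem 3 and obtain accuracy guarantees for small coalitions.

## Appendix A: Three Lemmas

In Appendices A–C, we work in one block of dimension $b\ge3$ and translate $w$ to $0$. We condition on the lengths $r_k$ of the upload errors in this block, so $X_k=r_k\omega_k$ with independent uniform directions.

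The letter $C$ denotes constants that depend only on $b$, never on $s$, and $s$ is sufficiently small in terms of $b$. We write $\rho=|u|$ and $\langle f\rangle_\alpha=\int f\alpha$. The norm $\|\cdot\|_j$ is the $L^j$ norm over the directions.

For one upload $r\omega$, let $x=\rho/r$, and let $c$ be the cosine of the angle between $u$ and $\omega$. Put
$$\theta=\frac{x^2}{1+x^2},\qquad \mu=\frac{x}{1+x^2},\qquad Q=\frac{|u-r\omega|^2}{r^2}=(1+x^2)(1-2\mu c).$$
Note that $\mu^2=\theta(1-\theta)$ and $\theta(2x)\le4\theta(x)$. Define
$$L(x)=\tfrac12\mathbb E\log Q,\qquad \xi(u)=\tfrac12\log Q-L(x),$$
$$g(u)=r\,\partial_r\log|u-r\omega|=\frac{1-xc}{Q}=\frac12+\frac{1-x^2}{2Q},\qquad h(x)=1-\mathbb Eg.$$
Then $h=xL'(x)$ for $x\ne1$.

**Lemma 1.**

(a) *$|\xi|\le\mu(1+\zeta)$ for a variable $\zeta\ge0$ with $\Pr(\zeta>z)\le e^{-z}$.*

(b) *$\operatorname{Var}g\le C\mu^2$.*

(c) *$h(0)=0$, and $h-\theta/3$ is non-decreasing. Hence $L$ is non-negative and increasing, and $L(x)-L(x/2)\ge\theta(x)/18$.*

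*Proof.* The density of $c$ is proportional to $(1-c^2)^{(b-3)/2}$. It is bounded and non-increasing in $|c|$.

(a) Take $\zeta=-\log(1-|c|)$, which has the stated tail. Since $2\mu\le1$, convexity gives $|\log(1-2\mu c)|\le2\mu\zeta$. Now center, using $\mathbb E\zeta\le1$.

(b) We have $|g-1|\le6x$ for $x\le1/2$, and $|g|\le6/x$ for $x\ge2$. In between, use $\int_{-1}^1Q^{-2}dc=2/(1-x^2)^2$, together with $g=1/2$ at $x=1$.

(c) By the domination in (a), $L$ is continuous. By the $L^2$ bound in (b), so is $h$. Write $c=\cos\phi$, where $\phi$ has density proportional to $\sin^{b-2}\phi$. For $x\ne1$, the function $\frac12\log Q=\log|xe^{i\phi}-1|$ is harmonic in $(\log x,\phi)$. Integrating by parts in $\phi$, and then averaging over $\pm c$, gives
$$xh'(x)=(b-2)\,\mathbb E\frac{xc}{Q}=(b-2)\,\mathbb E\frac{2\mu^2c^2}{1-4\mu^2c^2}\ge\frac{b-2}{b}\,2\mu^2\ge\frac13x\theta'(x).$$
Finally, $L(x)-L(x/2)\ge\frac{\log2}{3}\theta(x/2)\ge\theta(x)/18$. ∎

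**Lemma 2.** *Let $\alpha$ be a probability density and $\Psi$ a random function. Suppose that, pointwise,*
$$\|e^{\pm\Psi}-1\|_{16}\le\beta,\qquad\|e^{-\Psi}-1+\Psi\|_{16}\le\beta^2,$$
*where $\bar\beta=\langle\beta\rangle_\alpha\le1$. Put $Z=\langle e^{-\Psi}\rangle_\alpha$ and $Y=e^{-\Psi}/Z$. Then, pointwise,*
$$\|Y-1\|_8\le3(\beta+\bar\beta),\qquad\|Y-1+\Psi-\langle\Psi\rangle_\alpha\|_8\le4(\beta^2+\langle\beta^2\rangle_\alpha).$$

*Proof.* Minkowski's inequality gives $\|Z-1\|_{16}\le\bar\beta$. Convexity gives $2-Z\le1/Z\le\langle e^\Psi\rangle_\alpha$, so $\|1/Z-1\|_{16}\le2\bar\beta$. Now apply Hölder's inequality to the identities
$$Y-1=(e^{-\Psi}-1)+(1/Z-1)+(e^{-\Psi}-1)(1/Z-1),$$
$$1/Z-1=\langle\Psi\rangle_\alpha-\langle e^{-\Psi}-1+\Psi\rangle_\alpha+(1-Z)(1/Z-1).\qquad∎$$

By Lemma 1(a), Lemma 2 applies to $\Psi=s\xi$ with $\beta=Cs\mu$.

Now consider a coalition $\mathcal K$, and let a subscript $k$ refer to the upload $r_k\omega_k$. Let $q>0$ satisfy
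$$q(u)\le2^{16}q(u/2). \tag{3}$$
The translated first factor of (2) satisfies (3), since it is within a factor $2^8$ of $(B+\rho)^{-8}$. Define
$$\Xi=s\sum_k\xi_k,\qquad M=s\sum_k\theta_k,\qquad\Omega=e^{M/90},$$
and the probability densities
$$p\propto q\,e^{-s\sum_kL_k},\qquad\nu\propto p\,e^{-\Xi}\propto q\prod_k|u-X_k|^{-s}.$$
The density $p$ is deterministic, and is integrable in all our applications. Let $Y=\nu/p$ and $G(v,u)=\mathbb E[\nu(v)\nu(u)]$.

**Lemma 3.**

(a) *$p(u)\Omega(u)^5\le Cp(u/2)$.*

(b) *$\|Y-1\|_8\le C\sqrt s\,\Omega$ and $\|Y-1+\Xi-\langle\Xi\rangle_p\|_8\le Cs\,\Omega^2$.*

(c) *If $|u|\le2|v|$, then $G(v,u)\le CG(v/2,u)$.*

*Proof.* Part (a) follows from (3) and Lemma 1(c). Integrating it gives $\langle\Omega^5\rangle_p\le C$.

(b) By Lemma 1(a), $\mathbb Ee^{y\xi}\le e^{Cy^2\mu^2}$ for $|y|\le1$. Independence then gives $\mathbb Ee^{y\Xi}\le e^{Cy^2sM}$ for $|y|\le1/s$. Taking $y=\pm(s(1+M))^{-1/2}$ and $y=\pm32$ yields
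$$\|\Xi\|_{64}\le C\sqrt{s(1+M)},\qquad\|e^{|\Xi|}\|_{32}\le Ce^{CsM}.$$
So Lemma 2 applies to $\Psi=\Xi$ with $\beta=C\sqrt s\,\Omega$.

(c) If $|u|\le2|v|$, then $\Omega(u)\le\Omega(v)^4$. By (b) and then (a),
$$G(v,u)\le Cp(v)p(u)\Omega(v)\Omega(u)\le Cp(v/2)p(u).$$
In the other direction, $Z=\langle e^{-\Xi}\rangle_p$ has mean at most $2$, and $\mathbb E\Xi=0$. Jensen's inequality gives
$$\frac{G(v/2,u)}{p(v/2)p(u)}\ge e^{-2\mathbb E\log Z}\ge\frac14.\qquad∎$$

We need one more elementary fact. Let $\mathcal E_t=\{(v,u):|v|\le t<|u|\}$. For a probability density $\alpha$ and $f\ge0$,
$$\langle f\rangle_\alpha\iint_{\mathcal E_t}\alpha(v)\alpha(u)\le\iint_{\mathcal E_t}\alpha(v)\alpha(u)\,(f(v)+f(u)). \tag{4}$$
To see this, split $\langle f\rangle_\alpha$ into the parts inside and outside the ball of radius $t$.

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** In one block, let the newcomer upload $r\omega$. Write $\pi=\pi_{\mathcal K\cup\{n\}}$ and $F(r)=\mathbb E\int_{\rho>t}\pi$. The functions $L,\xi,g,h,\theta,\mu$ without a client index refer to the newcomer, and subscripts $u,v$ indicate the argument. We show that $F$ is strictly increasing and identify its limit.

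*Step 1: Differentiation.* Almost surely, the ray through $\omega$ avoids the other uploads. Since $s+1<b$, we may differentiate under the integral:
$$r\,\partial_r\int_{\rho>t}\pi=s\iint_{\mathcal E_t}\pi(v)\pi(u)\,(g_v-g_u). \tag{5}$$

*Step 2: Averaging over the newcomer.* Apply Lemma 3 to $\mathcal K$, with the first factor of (2) multiplied by $e^{-sL}$. This preserves (3). The resulting $\nu$ is independent of $\omega$, and $\pi\propto\nu e^{-s\xi}$.

Condition on $\nu$ and write $\pi(v)\pi(u)=\nu(v)\nu(u)A$. By Lemma 2,
$$\|A-1\|_2\le Cs(\mu_v+\mu_u+\langle\mu\rangle_\nu).$$
In particular, $\mathbb E_\omega A\ge1/2$. Separate $g$ into its mean $1-h$ and its fluctuation. Lemma 1(b,c) then gives, on $\mathcal E_t$,
$$\mathbb E_\omega[A(g_v-g_u)]\ge\tfrac16(\theta_u-\theta_v)-Cs\big(\mu_v^2+\mu_u^2+\langle\mu^2\rangle_\nu\big).$$
The same bounds give $\mathbb E_\omega|A(g_v-g_u)|\le C$. So Fubini's theorem applies to (5), and $F$ is locally absolutely continuous. We absorb the last term using (4) and average over the incumbents. For almost every $r$,
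$$rF'(r)\ge s\iint_{\mathcal E_t}G(v,u)\Big[\tfrac16(\theta_u-\theta_v)-Cs(\mu_v^2+\mu_u^2)\Big]. \tag{6}$$

*Step 3: The gain exceeds the noise.* On the part $\mathcal E'$ of $\mathcal E_t$ where $|u|\ge2|v|$,
$$\theta_u-\theta_v\ge\tfrac34\theta_u(1-\theta_v)\ge\tfrac38(\mu_v^2+\mu_u^2).$$
On the rest of $\mathcal E_t$, we have $\mu_v\le2\mu_u$, and Lemma 3(c) gives $G(v,u)\le CG(v/2,u)$. The map $(v,u)\mapsto(v/2,u)$ sends this part into $\mathcal E'$, with Jacobian $2^{-b}$. Therefore
$$\iint_{\mathcal E_t}G\,(\mu_v^2+\mu_u^2)\le C\iint_{\mathcal E_t}G\,(\theta_u-\theta_v).$$
The last integral is positive, and $C$ does not depend on $s$. So (6) is positive for small $s$, and $F$ is strictly increasing.

*Step 4: An absent client is an infinitely noisy one.* We have $\pi\propto\pi_{\mathcal K}e^{-sL-s\xi}$. The quantity $\mathbb E_\omega|e^{-sL-s\xi}-1|$ is uniformly bounded and tends to $0$ for each $u$ as $r\to\infty$. By dominated convergence, the expected total variation distance between $\pi$ and $\pi_{\mathcal K}$ tends to $0$. Hence $F(r)$ increases strictly to $\mathbb E\int_{\rho>t}\pi_{\mathcal K}$.

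*Step 5: Combining blocks.* Choose $s$ that works for $b=3,4,5$. Given all block lengths, the block directions are independent and uniform, so the output errors of the blocks are independent. Each has a positive density. Replacing the blocks one at a time therefore transfers the strict tail inequalities to the total squared error. The newcomer's block lengths equal $R_n$ times positive variables independent of $R_n$. Averaging proves both parts.

The empty coalition has finite error, because $8>b+2$. Integrating the tails thus gives strictly positive network effects. ∎

**Proof of Theorem 2.** In one block, Lemma 3(a,b) gives
$$\mathbb E\langle\rho^2\rangle_{\pi_{\mathcal K}}\le C\langle\rho^2\Omega\rangle_p\le C\langle\rho^2\rangle_p.$$
Let $\rho_0^2=m\sum_k\lambda_k^2r_k^2$. By the Cauchy–Schwarz inequality,
$$1\le\sum_k\theta(\rho_0/r_k)\cdot\sum_k\lambda_k^2\Big(1+\frac{r_k^2}{\rho_0^2}\Big)\le\frac2m\sum_k\theta(\rho_0/r_k).$$
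So $M\ge sm/2$ for $\rho\ge\rho_0$, and there $p(u)\le Ce^{-sm/36}p(u/2)$. For $j\in\{2,4\}$, it follows that
$$\langle\rho^j\rangle_p\le\rho_0^j+Ce^{-sm/36}\langle\rho^j\rangle_p.$$
If $m$ is large and the moment is finite, then
$$\langle\rho^j\rangle_p\le2\rho_0^j. \tag{7}$$
The second moment is finite because $L\ge0$ and $8>b+2$. Sum (7), with $j=2$, over the blocks and average over the lengths. ∎

## Appendix C: Proof of Theorem 3

Here $b=d\ge4$ and $q=1$. We choose $s$ first, and then $m$ large enough for (7) and for $sm>d+5$. Since $L(x)=\log x+L(1/x)\ge\log x$, all moments below are finite. The error is
$$\epsilon=(1-\kappa s)\,\mathbb E|\langle u\rangle_\pi|^2+\kappa s\,\mathbb E\langle\rho^2\rangle_\pi. \tag{8}$$

*Step 1: Spherical means.* Let $\psi(x)=-\frac12\mathbb E[c\log Q]$. The average of $u\,\xi(u)$ over the sphere of radius $\rho$ is $-\rho\psi(x)\omega$. We claim that
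$$h/x^2\text{ is non-increasing},\qquad x\psi\text{ is non-negative and non-decreasing},\qquad\psi^2\le\frac h{d(d-2)}. \tag{9}$$

Let $\varphi_d(x)=\mathbb EQ^{-1}$ in dimension $d$. The function $|u-\omega|^{-2}$ is superharmonic for $d\ge4$, so $\varphi_d$ is non-increasing, with $\varphi_d(0)=1$. Its Laplacian identity $\nabla^2\log|u|=(d-2)|u|^{-2}$ and integration by parts in $c$ give, respectively,
$$h(x)=(d-2)x^2\int_0^1z^{d-1}\varphi_d(xz)\,dz,\qquad\psi(x)=\frac xd\,\varphi_{d+2}(x).$$
The first two claims follow, since $x^2\varphi_{d+2}(x)=\varphi_{d+2}(1/x)$.

The average of $Q^{-1}$ over $\pm c$ increases with $c^2$, and $c^2$ decreases stochastically with the dimension. Hence $\varphi_{d+2}^2\le\varphi_{d+2}\le\varphi_d$. Together with $h\ge\frac{d-2}dx^2\varphi_d$, this proves the third claim.

*Step 2: A common scale for the remainders.* We add the newcomer in two stages. For $\tau\in[0,1]$, apply Lemma 3 to $\mathcal K$ with $q=e^{-\tau sL}$, obtaining $p_\tau$ and $\nu_\tau$. Then $p_\tau$ is radial, $\nu_0=\pi_{\mathcal K}$, and $\pi_{\mathcal K\cup\{n\}}\propto\nu_1e^{-s\xi}$.

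Fix $\tau$. Plain brackets denote averages under $p_\tau$, and subscripts $1,2$ denote independent copies. Put
$$V=\langle\rho^2\rangle,\qquad\Gamma_\tau=\operatorname{Cov}_{p_\tau}(\rho^2,L)>0.$$

Let $H=-\rho\,\partial_\rho\log p_\tau=s\sum_kh_k+\tau sh$. Integration by parts gives $\langle H\rangle=d$ and $\operatorname{Cov}(H,L)=\langle h\rangle$. By (9), the mean-zero function $d\rho^2/V-H$ changes sign at most once, from negative to positive. Its covariance with the increasing function $L$ is therefore non-negative, which gives
$$V\langle h\rangle\le d\,\Gamma_\tau. \tag{10}$$

Next, we show that
$$\big\langle(V+\rho_1^2+\rho_2^2)|L_1-L_2|\big\rangle\le C\Gamma_\tau,\qquad\langle\rho^2\theta\rangle\le C\Gamma_\tau. \tag{11}$$
Indeed, $\Gamma_\tau\ge\frac34\langle\rho_1^2(L_1-L_2)\mathbf 1_{\rho_2\le\rho_1/2}\rangle$. Substituting $u_2/2$ for $u_2$ and using Lemma 3(a) gives
$$\Big\langle\rho_1^2\big[L(\rho_1/r)-L(\rho_2/(2r))\big]\mathbf 1_{\rho_2<\rho_1}\Big\rangle\le C\Gamma_\tau.$$
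The square bracket is at least $\max\{L_1-L_2,\theta_1/18\}$. By symmetry, this proves (11) except for the term with $V$. That term follows by applying (4) to $f=\rho^2$ and integrating over $t$ against $dL(t/r)$.

Doubling $u$ multiplies $\rho^2$, $\theta$ and the increments of $L$ by at most $4$; for $L$, this follows from (9). So Lemma 3(a) lets us discard factors up to $\Omega^5$ from the averages below at a constant cost.

*Step 3: The radial stage.* Write $\nu=\nu_\tau$. Lemma 3(b) gives two expansions in $L^4$:
$$Y_1Y_2=1+O(\sqrt s\,\Omega_1\Omega_2)=1-\Xi_1-\Xi_2+2\langle\Xi\rangle+O(s\,\Omega_1^2\Omega_2^2).$$
We use $\operatorname{Cov}_\nu(f,L)=\frac12\langle Y_1Y_2(f_1-f_2)(L_1-L_2)\rangle$. The first expansion and (11) yield
$$\partial_\tau\mathbb E\langle\rho^2\rangle_\nu=-s\,\mathbb E\operatorname{Cov}_\nu(\rho^2,L)\le-s(1-C\sqrt s)\Gamma_\tau. \tag{12}$$

Let $J=\langle(\rho_1+\rho_2)|L_1-L_2|\rangle$, so that $\sqrt VJ\le C\Gamma_\tau$ by (11). Since $p_\tau$ is radial, in $L^4$ we have
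$$\langle u\rangle_\nu=-\langle u\Xi\rangle+O(s\sqrt V),\qquad\operatorname{Cov}_\nu(u,L)=-\big\langle u(L-\langle L\rangle)\Xi\big\rangle+O(sJ). \tag{13}$$
The two leading terms are $O(\sqrt{sV})$ and $O(\sqrt sJ)$. By independence of the directions, their expected inner product is
$$s^2\sum_k\langle\rho\psi_k\rangle\operatorname{Cov}_{p_\tau}(\rho\psi_k,L),$$
which is non-negative by (9). Therefore
$$\partial_\tau\mathbb E|\langle u\rangle_\nu|^2=-2s\,\mathbb E\big[\langle u\rangle_\nu\cdot\operatorname{Cov}_\nu(u,L)\big]\le Cs^{5/2}\Gamma_\tau. \tag{14}$$
These estimates also justify exchanging expectation with integration in $\tau$.

*Step 4: The angular stage.* Now set $\tau=1$, $\pi=\pi_{\mathcal K\cup\{n\}}$ and $\bar\Gamma=\int_0^1\Gamma_\tau\,d\tau$. The radius under $p_\tau$ decreases stochastically with $\tau$. So (9), (10) and (11) imply
$$\langle\rho\psi\rangle^2\le\frac{V\langle h\rangle}{d(d-2)}\le\frac{\bar\Gamma}{d-2},\qquad V\langle\theta\rangle\le\langle\rho^2\theta\rangle\le C\bar\Gamma. \tag{15}$$
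Here and below we use that increasing functions of $\rho$ are positively correlated.

Conditionally on $\nu$, Lemma 2 gives, in $L^8$,
$$\pi/\nu=1-s(\xi-\langle\xi\rangle_\nu)+O\big(s^2(\theta+\langle\theta\rangle_\nu)\big).$$
The linear term has mean zero over $\omega$. Hence
$$\mathbb E\langle\rho^2\rangle_\pi-\mathbb E\langle\rho^2\rangle_\nu\le Cs^2\,\mathbb E\langle\rho^2\theta\rangle_\nu\le Cs^2\bar\Gamma. \tag{16}$$

Let $\Delta=\langle u\rangle_\pi-\langle u\rangle_\nu$. The same expansion gives
$$\Delta=-s\operatorname{Cov}_\nu(u,\xi)+O(s^2\langle\rho\theta\rangle_\nu).$$
Since $\|\langle u\rangle_\nu\|_4\le C\sqrt{sV}$, it follows from (15) that
$$\big|\mathbb E[\langle u\rangle_\nu\cdot\Delta]\big|\le Cs^{5/2}\sqrt V\langle\rho\theta\rangle\le Cs^{5/2}\bar\Gamma.$$
Moreover, Lemmas 1(a) and 3(b), with $\mu^2\le\theta$, give
$$\|\operatorname{Cov}_\nu(u,\xi)-\langle u\xi\rangle\|_2\le C\sqrt s\,\big(\langle\rho\sqrt\theta\rangle+\sqrt V\langle\sqrt\theta\rangle\big)\le C\sqrt{s\bar\Gamma}.$$
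As $|\langle u\xi\rangle|=\langle\rho\psi\rangle$, expanding the square and using (15) yields
$$\mathbb E|\langle u\rangle_\pi|^2-\mathbb E|\langle u\rangle_\nu|^2\le s^2\Big(\frac1{d-2}+C\sqrt s\Big)\bar\Gamma. \tag{17}$$

Integrate (12) and (14) over $\tau$, and insert the results with (16) and (17) into (8). Conditionally on the lengths,
$$\epsilon(\mathcal K\cup\{n\})-\epsilon(\mathcal K)\le s^2\bar\Gamma\Big(\frac1{d-2}-\kappa+C\sqrt s\Big)<0$$
for small $s$. The errors remain finite after averaging over the lengths, by the proof of Theorem 2 with equal weights. This proves Part 1.

*Step 5: Accuracy.* Take $\tau=0$. By (9) and $\langle H\rangle=d$,
$$\mathbb E|\langle u\Xi\rangle|^2=s^2\sum_k\langle\rho\psi_k\rangle^2\le\frac{sV}{d-2}.$$
Also $\mathbb E\langle\rho^2\rangle_{\nu_0}\le(1+C\sqrt s)V$. Combining these with (8) and (13), for small $s$, gives
$$\epsilon(\mathcal K)\le\frac{2+\eta}{d-2}\,s\,\mathbb EV, \tag{18}$$
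where the expectation is now over the lengths.

By scale equivariance, assume $\sum_ka_k^{-1}=1$, so that $\min_ka_k\to\infty$. Write $r_k^2=a_kS_k$, where the $S_k$ are independent $\chi^2_d$ variables with $\mathbb ES_k^{-1}=1/(d-2)$. By Step 1, $L(x)/x^2$ increases to $(d-2)/(2d)$ as $x\downarrow0$. Dominated convergence and the weak law for weighted sums give
$$\sum_kL(\rho/r_k)\to\frac{\rho^2}{2d}$$
in probability, for each $\rho$.

Thus, on each fixed ball, the conditional law of $p_0$ converges in probability, in total variation, to that of $N(0,(d/s)I)$. By (7) with $\lambda_k=a_k^{-1}$, the fourth moment $\mathbb E\langle\rho^4\rangle$ stays bounded. The contribution from outside a large ball is therefore uniformly small, and $\limsup\mathbb EV\le d^2/s$. Part 2 follows from (18). ∎

## Appendix D: Proof of Theorem 4

First let $d=2$. For $j\ge1$, put $\delta=j^{-1/2}$ and form a random crowd $\mathcal C_j$. Independently for each $i=1,\dots,j$, it contains a Poisson number of Gaussian clients of noise level $2^i$, with mean $2\pi\delta2^i$. Its uploads form a Poisson process with intensity $f(\cdot-w)$, where
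$$f(z)=\delta\sum_{i=1}^je^{-y_i},\qquad y_i=|z|^2/2^{i+1}.$$

*Step 1: The crowd reveals almost nothing.* Regard $f$ as a function of $\rho=|z|$. The $y_i$ form a geometric progression with smallest term $y_j$, so
$$\rho|f'(\rho)|=2\delta\sum_iy_ie^{-y_i}\le C\delta e^{-y_j/2}.$$
The increasing function $\Lambda=\log(f(0)/f)$ satisfies $0\le\Lambda\le\log j+y_j$. Integration by parts gives
$$\int\frac{|\nabla f|^2}f=2\pi\int_0^\infty\rho|f'|\,d\Lambda\le C\delta\int_0^\infty e^{-y_j/2}\,d\Lambda\le C\delta(\log j+2)\to0.$$
Consequently,
$$I_j:=\int\big(\sqrt{f(z-w)}-\sqrt{f(z)}\big)^2dz\le\frac{|w|^2}4\int\frac{|\nabla f|^2}f\to0.$$
The Hellinger affinity of the two Poisson processes is $e^{-I_j/2}$. So the crowd's upload laws under $w$ and under $0$ have total variation distance tending to $0$.

*Step 2: The crowd hides any coalition.* Add an independent point with density $\varphi$ to a Poisson process of intensity $f$. The likelihood ratio against the original process is $\sum_z\varphi(z)/f(z)$, summed over the observed points. It has mean $1$ and variance $\int\varphi^2/f\le\sup\varphi/f$. For the density of $N(0,aI)$,
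$$\sup\frac\varphi f\le\frac1{2\pi a\delta\,\#\{i\le j:2^i\ge a\}}\to0.$$
Translate by $w$, add the members of $\mathcal K$ one at a time, and use Step 1. The unordered uploads of $\mathcal K\cup\mathcal C_j$ under $w$ are then within total variation $o(1)$ of those of $\mathcal C_j$ under $0$. Taking first coordinates gives the same statement for $d=1$.

*Step 3: Extracting a fixed model.* Let $P_j$ be the law of the rule's output on $\mathcal C_j$ under $w=0$. Pass to a subsequence that converges weakly to some $P$ on $\mathbb R^d\cup\{\infty\}$. This choice does not depend on $\mathcal K$ or $w$.

Non-negative network effects give $\epsilon_w(\mathcal K)\ge\mathbb E\,\epsilon_w(\mathcal K\cup\mathcal C_j)$. By Step 2, for every $A>0$,
$$\epsilon_w(\mathcal K)\ge\int\min\{|z-w|^2,A\}\,dP_j(z)-o(1).$$
Letting $j\to\infty$ and then $A\to\infty$ yields
$$\epsilon_w(\mathcal K)\ge\int|z-w|^2\,dP(z).$$
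If all the errors are infinite, any $w_0$ works. Otherwise, $P$ is supported on $\mathbb R^d$ and has a finite second moment. Its mean $w_0$ satisfies the claim by Jensen's inequality. ∎
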